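# Feature Scaling with a Linear Classifier Cannot Attain the Fast Rate in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching sample complexity bounds are presented for data with $d$ features which become separable, with radius 1 and margin $\gamma$, after an unknown rescaling of the features. If the scaling is known, the support vector machine reaches error $\epsilon$ from $O(1/(\gamma^2\epsilon))$ patterns. If it is unknown, $\gamma$ and $\epsilon$ are small, and $d\ge(\gamma\epsilon)^{-3}$, we prove that the worst-case sample complexity of algorithms which return a linear classifier is $\Theta(\ln d/(\gamma^2\epsilon^2))$. For unrestricted classifiers it is $\Theta(\ln d/(\gamma^2\epsilon))$. The GMEB program of Peleg and Meir, followed by random pruning, attains the first bound, so minimizing a tighter generalization bound over linear classifiers cannot improve this order. The complexity of linear classification is also determined in every dimension, up to logarithmic factors. Finally, for arbitrary functions of $L$ learned linear projections and $d\ge(\gamma\epsilon)^{-25}$, the exponent of $1/\epsilon$ is shown to be $1+\frac{2}{3L}+O(L^{-4/3})$.

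**Keywords:** Feature Selection, Feature Scaling, Margin Bounds, Minimax Lower Bounds, Improper Learning.

## 1. Introduction

This paper studies the statistical limits of feature scaling. A training set $S_n=\{x^{(i)},y^{(i)}\}_{i=1}^n$ is given, with $x^{(i)}\in\mathbb R^d$ and $y^{(i)}\in\{-1,1\}$. The features are recorded in arbitrary units, and many of them may be harmful. A scaling algorithm assigns a factor $\sigma_j\ge0$ to feature $j$, possibly zero, and returns a hyperplane in the rescaled space.

Peleg and Meir (2005) choose the factors and the hyperplane by a convex program, called GMEB, which is derived from a generalization bound of order $n^{-1/2}$. They regard linear classifiers as the appropriate ones for feature selection, owing to the danger of overfitting, and they anticipate further algorithms based on tighter bounds. The natural target for such bounds is the rate available under a *fixed* scaling. For separable data of radius 1 and margin $\gamma$, the Support Vector Machine (SVM) has error $O(1/(\gamma^2n))$ (Hanneke and Kontorovich, 2021), and tight margin bounds are known more generally (Larsen and Schalburg, 2025). This radius-margin quantity has itself been minimized over scalings (Weston et al., 2000), (Do et al., 2009), (Gai et al., 2010). Bounds for learning the kernel (Srebro and Ben-David, 2006), (Cortes et al., 2010) do account for the choice of scaling. However, they are of order $n^{-1/2}$ and measure the margin against a normalization fixed in advance.

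We show that the fast rate is out of reach in high dimension, even if some scaling makes the data perfectly separable with a large margin. Every algorithm which returns a hyperplane has worst-case error of order at least $\sqrt{\ln d/(\gamma^2n)}$. The obstacle is linearity itself, since an unrestricted classifier attains $\ln d/(\gamma^2n)$. The loss persists for any classifier applied after a learned linear reduction to a fixed number $L$ of dimensions, and we determine its exponent asymptotically in $L$.

Other gaps between restricted and unrestricted learners are known. For realizable binary classification with a VC class, the gap is at most a factor $\ln(1/\epsilon)$, and for halfspaces it is a constant (Bousquet et al., 2020). Larger gaps occur for specially constructed multiclass problems (Daniely and Shalev-Shwartz, 2014) and partial concept classes (Alon et al., 2021), and for regression with unbounded covariates (Mourtada et al., 2021). Our problem is a partial concept class in the sense of Alon et al. Rare large entries were used by Lecué and Mendelson (2017) to defeat basis pursuit, and here they defeat every linear classification algorithm. To our knowledge, the sample complexity of large-margin classification under an unknown scaling has not been determined before.

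We first define the problem and state the bounds. The algorithms which attain them are derived next, and the results are then related to the GMEB and SVM bounds. The longer proofs are given in the appendices.

## 2. Background and notation

The norm $\|\cdot\|$ is Euclidean, $\Sigma=\mathbf{diag}(\sigma)$, and $\mathrm{sign}(0)=1$. The empirical distribution is $\hat P_n$, and $\mathrm{err}_P(f)=P(f(x)\ne y)$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $C_L$ depends only on $L$.

**Throughout the paper**, $d\ge2$ and $0<\gamma,\epsilon\le c_0$, where $c_0$ is a sufficiently small absolute constant. We write $\Lambda=\ln(d/(\gamma\epsilon))$.

### 2.1 Definitions

**Definition 1 (Margin after scaling)** *The class $\mathcal P(d,\gamma)$ consists of the distributions on $\mathbb R^d\times\{\pm1\}$ for which there exist $\sigma\succeq\mathbf 0$ and $\|w\|\le1$ such that, almost surely,*

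$$\|\Sigma x\|\le1,\qquad y\,w^T\Sigma x\ge\gamma. \tag{1}$$

**Definition 2 (Sample complexity)** *For a family $\mathcal H$ of classifiers, $N_{\mathcal H}$ is the least $n$ for which some algorithm, possibly randomized, has the following property. For every $P\in\mathcal P(d,\gamma)$, given $n$ independent patterns from $P$, it returns $f\in\mathcal H$ which satisfies $\mathrm{err}_P(f)\le\epsilon$ with probability at least $0.99$. We write*

- *$N_{\rm lin}$ for the classifiers $\mathrm{sign}(u^Tx+b)$;*
- *$N_L$ for the classifiers $\psi(Ux)$, where $U\in\mathbb R^{L\times d}$ and $\psi:\mathbb R^L\to\{\pm1\}$ is measurable;*
- *$N_{\rm all}$ for all classifiers.*

The algorithm knows $\gamma$ and $\epsilon$. Both $U$ and $\psi$ may depend on the training set.

### 2.2 Standard bounds

**Lemma 3 (Sparse tests)** *Let $n\ge2$ and fix a Boolean function of $m+1$ arguments. Consider the sets of pairs $(x,y)$ obtained by applying it to $y$ and to $m$ tests $v^Tx\ge b$, where each $v$ has at most $k$ nonzero entries. With probability at least $1-1/n$, all these sets $B$ satisfy*

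$$P(B)\le2\hat P_n(B)+\frac{Cmk\ln(nd)}{n}.$$

**Proof.** Suppose that a family of sets has at most $\Pi$ traces on any $2n$ points. The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-\delta$, every member satisfies
$$P(B)-\hat P_n(B)\le2\sqrt{P(B)\ln(4\Pi/\delta)/n}.$$
This implies $P(B)\le2\hat P_n(B)+4\ln(4\Pi/\delta)/n$. By Sauer's lemma, we may take $\Pi=(d^k(2n+1)^{k+1})^m$. □

A finite set of patterns is *shattered* if each of its labelings satisfies (1) for some $\sigma\succeq\mathbf 0$ and $\|w\|\le1$. Let $D$ be the largest size of a shattered set.

**Lemma 4** *If $D\ge2$, then $cD/\epsilon\le N_{\rm all}\le CD/\epsilon$.*

The lower bound is that of Ehrenfeucht et al. (1989), applied to distributions on a shattered set. For the upper bound, the one-inclusion predictor has expected error at most $D/(n+1)$ (Haussler et al., 1994), also for partial concept classes (Alon et al., 2021). Markov's inequality then gives the required confidence.

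## 3. The Sample Complexity Bounds

**Theorem 5 (High dimension)** *If $d\ge(\gamma\epsilon)^{-3}$, then*

$$c\,\frac{\ln d}{\gamma^2\epsilon^2}\le N_{\rm lin}\le C\,\frac{\ln d}{\gamma^2\epsilon^2},\qquad\quad c\,\frac{\ln d}{\gamma^2\epsilon}\le N_{\rm all}\le C\,\frac{\ln d}{\gamma^2\epsilon}.$$

A linear classifier can have sample complexity nearly linear in $1/\epsilon$ if a polynomial dependence on $d$ is accepted. The next theorem gives the full tradeoff.

**Theorem 6 (Every dimension)** *Let*

$$N^*=\frac1\epsilon\min\left\{d,\ \frac{\sqrt d}{\gamma},\ \frac1{\gamma^2\epsilon}\right\}.$$

*Then $c\Lambda^{-1/2}N^*\le N_{\rm lin}\le C\Lambda^{3/2}N^*$.*

The lower bounds on $N_{\rm lin}$ are proved in Appendix B, and the upper bounds in Section 4.

The hard example is simple to describe. Each feature equals the label plus Cauchy noise of scale about $\epsilon$. On a hidden set of features, the noise is truncated at about $1/(\gamma^2\epsilon)$, which is enough for their average to have margin $\gamma$. The truncation affects a given feature on only a fraction $\gamma^2\epsilon^2$ of the patterns, so the hidden set is hard to find. Averaging the other features does not help, because an average of independent standard Cauchy variables is again standard Cauchy.

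Next we consider linear dimensionality reduction followed by an arbitrary decision rule.

**Theorem 7 (Several projections)**

*(a) If $d\ge(\gamma\epsilon)^{-25}$, then for every $L\ge1$,*

$$N_L\ge\frac{c}{L^2\gamma^2}\;\epsilon^{-1-\frac{2}{3L}}.$$

*(b) Let $L\ge125$ and $\kappa_L=\left(\frac32-L^{-1/3}\right)\left(L-3\lceil L^{2/3}\rceil\right)$. Then for every $d$,*

$$N_L\le\frac{C_L\Lambda^3}{\gamma^2}\;\epsilon^{-1-\frac1{\kappa_L}}.$$

The two parts are proved in Appendices C and D. Since $1/\kappa_L=\frac2{3L}+O(L^{-4/3})$, the constant $2/3$ is optimal.

**Remark 8** *All the lower bounds hold for distributions with $\|x\|\le1$. The proofs use finite families of distributions with bounded support, and dividing all features by a common constant preserves the problem. What matters is that the useful features may be small compared with the rare values of the others.*

The statement about $N_{\rm all}$ in Theorem 5 follows from Lemma 4 and the next lemma.

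**Lemma 9** *We have $\min\{d,\lfloor\gamma^{-2}\rfloor\}\le D\le2\gamma^{-2}\ln(2d)$. If $d\ge\gamma^{-3}$, then $D\ge c\gamma^{-2}\ln d$.*

**Proof.** Take $D$ shattered patterns, and let $X_j\in\mathbb R^D$ list their values of feature $j$, ignoring features with $X_j=\mathbf 0$. For a labeling $s\in\{\pm1\}^D$, summing (1) over the patterns gives $\sum_j\sigma_j^2\|X_j\|^2\le D$. Hence, by the Cauchy-Schwarz inequality,

$$\gamma D\le\sum_jw_j\sigma_j\,s^TX_j\le\sqrt D\,\max_j\frac{|s^TX_j|}{\|X_j\|}.$$

For uniformly random $s$, the maximum has mean at most $\sqrt{2\ln(2d)}$. This proves the upper bound.

Let $k=\lfloor\gamma^{-2}\rfloor$. Any $\min\{d,k\}$ coordinate vectors are shattered. For the last claim we use the usual block construction (Littlestone, 1988). Let $m=\lfloor\log_2(d/k)\rfloor$, and index $k2^m$ features by pairs $(a,s)$ with $a\le k$ and $s\in\{\pm1\}^m$. For $i\le m$, pattern $(a,i)$ has value $s_i$ on each feature $(a,s)$, and is zero outside block $a$. Given a labeling, select in each block the feature which reproduces it. Taking $\sigma_j=1$ and $w_j=k^{-1/2}$ on the selected features, and zero elsewhere, satisfies (1). Thus $D\ge km\ge c\gamma^{-2}\ln d$. □

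## 4. Derivation of the algorithms

### 4.1 The convex problem

Following Peleg and Meir (2005), we use the products of weights and scales, and the squared scales, as variables. Consider the convex feasibility problem

$$\begin{array}{ll}\text{find}&u\in\mathbb R^d,\ t\succeq\mathbf 0\\ \text{subject to}&y^{(i)}u^Tx^{(i)}\ge1,\quad i=1,\dots,n\\ &\sum_ju_j^2/t_j\le1\\ &\sum_jt_j\big(x_j^{(i)}\big)^2\le\gamma^{-2},\quad i=1,\dots,n.\end{array}\tag{2}$$

Here $t_j=0$ forces $u_j=0$, and $0/0=0$. Under (1), the point $u=\Sigma w/\gamma$, $t_j=\sigma_j^2/\gamma^2$ is feasible. Fix any solution $(u,t)$.

### 4.2 Pruning

The solution is made sparse by Maurey's sampling method (Pisier, 1981). Let $W=\sum_ju_j^2/t_j$ and $\pi_j=u_j^2/(Wt_j)$. For $K\ge1$, draw $k=\lceil K/\gamma^2\rceil$ independent indices $J_1,\dots,J_k$ from $\pi$. The random linear form

$$Z(x)=\frac1k\sum_{a=1}^k\frac{u_{J_a}x_{J_a}}{\pi_{J_a}}$$

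is called a *$K$-sample*. It uses at most $k$ features, and

$$\mathbf EZ(x)=u^Tx,\qquad \mathrm{Var}\,Z(x)\le\frac Wk\sum_jt_jx_j^2.\tag{3}$$

At each training pattern the variance is at most $1/K$. A majority vote of such forms is a median-of-means rule (Nemirovsky and Yudin, 1983).

**Theorem 10** *Let $s$ be an integer with $1\le s\le\ln(1/\epsilon)$, and let $K=4(10^3/\epsilon)^{1/s}$. For $P\in\mathcal P(d,\gamma)$ and*

$$n=\left\lceil Cs\Lambda\gamma^{-2}\epsilon^{-1-1/s}\right\rceil,$$

*the majority of the signs of $2s-1$ independent $K$-samples has error at most $\epsilon$ with probability at least $0.99$.*

**Proof.** By Chebyshev's inequality, a $K$-sample misclassifies a given training pattern with probability at most $1/K$. The majority does so with probability at most $(4/K)^s=\epsilon/10^3$. On the event of Lemma 3, its expected error over the sampling is therefore at most

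$$\frac{2\epsilon}{10^3}+\frac{Csk\ln(nd)}n\le\frac\epsilon{200}.$$

Markov's inequality bounds the total failure probability by $1/200+1/n\le0.01$. □

For $s=1$ the classifier is linear. This proves the upper bound on $N_{\rm lin}$ in Theorem 5, where $\Lambda\le\frac43\ln d$. It also gives the third term in Theorem 6.

### 4.3 Rounding

The first term in Theorem 6 follows by returning $u$ itself and applying Lemma 3 with $k=d$. For the second term we use randomized rounding, a device employed in margin bounds by Grønlund et al. (2020).

Let $h=(\ln(10^3/\epsilon))^{-1/2}$ and $\bar w_j=u_j/\sqrt{t_j}$, so that $\|\bar w\|\le1$. Round each $\bar w_j$, independently and without bias, to a neighboring multiple $\hat w_j$ of $h\gamma$. Return the weights $\hat u_j=\hat w_j\sqrt{t_j}$.

At a training pattern, $(\hat u-u)^Tx$ is a sum of independent centered terms whose squared ranges sum to at most $h^2$. By Hoeffding's inequality, the expected training error is at most $e^{-2/h^2}=(\epsilon/10^3)^2$. The expected number of nonzero weights is at most $\|\bar w\|_1/(h\gamma)\le\sqrt d/(h\gamma)$.

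Hence, with probability at least $0.998$, the training error is at most $\epsilon/4$ and at most $10^3\sqrt d/(h\gamma)$ features are used. By Lemma 3, $C\Lambda^{3/2}\sqrt d/(\gamma\epsilon)$ patterns suffice. This completes the upper bound of Theorem 6.

### 4.4 The algorithm for $L$ projections

With $L$ voters, Theorem 10 gives an exponent of about $1+2/L$. The improvement to about $1+\frac2{3L}$ rests on the fact that wrong votes are rarely close to each other in value. Set

$$s=\lceil L^{2/3}\rceil,\quad\theta=L^{-1/3},\quad m=L-2s+1,$$
$$K=C_L\epsilon^{-1/\kappa_L},\quad\omega=K^{\theta-1/2},\quad K'=K^{2\theta s}.$$

All random choices in the following steps are independent.

1. Solve (2).
2. For $l=1,\dots,m$, set $Z_l=\tau_lZ_l'+(1-\tau_l)Z_l''$, where $Z_l',Z_l''$ are $K$-samples and $\tau_l$ is uniform on $[0,1]$.
3. Draw $K'$-samples $Y_1,\dots,Y_{2s-1}$.
4. Say that *agreement* holds at $x$ if some $m-s$ of the values $Z_l(x)$ are pairwise within $2\omega$. In that case, predict the majority sign of $Z_1(x),\dots,Z_m(x)$, with ties resolved as $+1$. Otherwise, predict the majority sign of the $Y_l(x)$.

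The classifier depends on $L$ linear forms. It is analyzed in Appendix D.

## 5. Relation to the GMEB and SVM bounds

The GMEB program, problem (15) of Peleg and Meir (2005), minimizes the hinge loss of $u^Tx+b$ subject to $t\succeq\mathbf 0$, $\sum_ju_j^2/t_j\le1$ and $(v^\pm)^Tt\le R_\pm$. Here $v_j^\pm$ is the empirical second moment of feature $j$ in each class.

**Corollary 11** *Let $d\ge(\gamma\epsilon)^{-3}$. Solve the GMEB program on the uncentered data with $R_+=R_-=\gamma^{-2}$, and return $\mathrm{sign}(Z(x)+b)$, where $Z$ is a $(10^3/\epsilon)$-sample of the solution ($Z=0$ if $u=\mathbf 0$). On $\mathcal P(d,\gamma)$, this algorithm has sample complexity at most $CN_{\rm lin}$.*

**Proof.** A solution of (2) is feasible for the GMEB program and has zero loss, so every optimum has zero loss. The two moment constraints imply that the variance in (3), averaged over the training set, is at most $\epsilon/10^3$. So is the expected training error, by Chebyshev's inequality. The rest of the proof of Theorem 10 applies, and Theorem 5 supplies the matching lower bound. □

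Minimizing a bound over scaled hyperplanes is one way of selecting a linear classifier. Therefore no refinement of the bound can improve on Corollary 11 by more than a constant in the worst case, whatever the cost of minimizing it.

It also follows that the SVM guarantee $O(1/(\gamma^2n))$ does not survive optimization of the scaling, even if it is multiplied by a fixed power of $\ln(nd)$. Indeed, (2) produces a scaling with empirical radius-to-margin ratio at most $1/\gamma$, and such a guarantee would contradict Theorem 5.

## 6. Summary and future work

For separable data with an unknown scaling and sufficiently many features, a hyperplane needs a factor of order $1/\epsilon$ more patterns than an unrestricted classifier in the worst case. A vote of three sparse hyperplanes already lowers the exponent of $1/\epsilon$ from 2 to at most $3/2$, but no fixed number of projections lowers it to 1. For fixed $\gamma$ and $d=\lceil(\gamma\epsilon)^{-25}\rceil$, Theorems 7(a) and 10 show that $\Theta(\ln(1/\epsilon)/\ln\ln(1/\epsilon))$ projections are necessary and sufficient for sample complexity $\epsilon^{-1}\,\mathrm{polylog}(1/\epsilon)$.

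The exact exponent for each fixed $L$ and the logarithmic factors in Theorem 6 are not determined here. We have not tried to optimize the exponent 25 in Theorem 7.

## Appendix A. Hiding the useful features

Both lower bounds use the following model. As in Daniely and Shalev-Shwartz (2014), the learner must commit to a choice which the sample does not allow it to verify.

The label $y$ is uniform. An independent *type* $h\in\{0,1\}$ equals 1 with probability $\alpha$. For each type, there are two laws $Q_h,Q_h'$ on $\mathbb R$ and a number $q_h\le1/2$ such that:

- **(A1)** $Q_h'\le Q_h/(1-q_h)$ as measures.
- **(A2)** $Q_h'$ is supported on $[-T,T]$, has mean 1, and has second moment at most $1/(8\gamma^2)$.

Condition (A1) holds whenever $Q_h'$ is obtained from $Q_h$ by conditioning on an event of probability at least $1-q_h$. Set $\bar q=(1-\alpha)q_0+\alpha q_1$.

For $G\subseteq\{1,\dots,d\}$, define $P_G$ by $x=yz$. Given $(y,h)$, the coordinates $z_j$ are independent, with law $Q_h'$ for $j\in G$ and law $Q_h$ otherwise.

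**Lemma 12** *There is an absolute constant $C_1$ with the following property. Let $n\ge1$ and $0<p\le1/16$ satisfy*

$$pd\ge C_1(\gamma^2T^2+\gamma^{-2})\ln\frac n\epsilon,\qquad n\bar q\le\frac1{80}\ln\frac1p.\tag{4}$$

*Suppose that, for every fixed $f\in\mathcal H$ and every random set $G$ with $\max_j\mathbf P(j\in G)\le\sqrt p$,*

$$\mathbf P\big(|G|\le2pd\ \text{ and }\ \mathrm{err}_{P_G}(f)\le2\epsilon\big)\le\tfrac12.\tag{5}$$

*Then $N_{\mathcal H}>n$.*

**Proof.** First fix $G$ with $|G|\ge pd/2$. By (A2) and Bernstein's inequality, applied given the type, the inequalities

$$\sum_{j\in G}z_j\ge\frac{|G|}2,\qquad\sum_{j\in G}z_j^2\le\frac{|G|}{4\gamma^2}\tag{6}$$

fail with total probability at most

$$\exp\left(-\frac{c|G|}{\gamma^{-2}+T}\right)+\exp\left(-\frac{c|G|}{\gamma^2T^2}\right).$$

Since $2T\le\gamma^2T^2+\gamma^{-2}$, condition (4) makes this at most $\epsilon/(20n)$. Choose $r$ so that $P_G(\|x\|>r)\le\epsilon/(20n)$ for all $G$, and let $\tilde P_G$ be $P_G$ conditioned on (6) and $\|x\|\le r$.

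Take $\sigma_j=2\gamma|G|^{-1/2}$ and $w_j=|G|^{-1/2}$ on $G$, and zero elsewhere. Then (6) implies (1), so $\tilde P_G\in\mathcal P(d,\gamma)$. The total variation distance between $P_G$ and $\tilde P_G$ is at most $\epsilon/(10n)$.

Now assume that an algorithm succeeds with $n$ patterns. When trained on $P_G$, it returns $f$ with $\mathrm{err}_{P_G}(f)\le2\epsilon$ with probability at least $0.89$. Let $G$ contain each index independently with probability $p$. Then $pd/2\le|G|\le2pd$ with probability at least $0.9$. Thus the event in (5), for the output $f$ of the algorithm, has probability greater than $0.8$.

On the other hand, condition on the sample, its types $h_1,\dots,h_n$, and the randomness of the algorithm. This fixes $f$. By Bayes' rule and (A1), the posterior probability of $j\in G$ is at most

$$\frac p{1-p}\prod_{i=1}^n\frac1{1-q_{h_i}}\le2p\exp\Big(2\sum_{i=1}^nq_{h_i}\Big).$$

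By Markov's inequality and (4), $\sum_iq_{h_i}\le\frac18\ln(1/p)$ with probability at least $0.9$. In that case, all these posterior probabilities are at most $2p^{3/4}\le\sqrt p$, and (5) applies to the posterior law of $G$. The same event therefore has probability at most $0.1+0.5$, a contradiction. □

## Appendix B. The lower bounds for linear classifiers

Let $100\epsilon\le\eta\le1$ and $\alpha=100\epsilon/\eta$. Both $Q_0$ and $Q_0'$ are the point mass at 1, with $q_0=0$. Let $Q_1$ be the law of $1+\eta\xi$, where $\xi$ is standard Cauchy. Obtain $Q_1'$ by conditioning on

$$|\eta\xi|\le T-1,\qquad\text{where }T=1+\frac1{16\gamma^2\eta}.$$

For $a>0$, we have $\mathbf P(|\xi|>a)\le1/a$ and $\mathbf E[\xi^2;|\xi|\le a]\le2a/\pi$. Thus (A1) holds with $q_1=16\gamma^2\eta^2\le1/4$. The law $Q_1'$ is symmetric about 1, with variance at most $\eta(T-1)=1/(16\gamma^2)$, which gives (A2). Moreover,

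$$\bar q=1600\gamma^2\epsilon\eta,\qquad\gamma^2T^2+\gamma^{-2}\le C(\gamma\eta)^{-2}.$$

We verify (5) for $f=\mathrm{sign}(u^Tx+b)$. If $u=\mathbf 0$, the error is $1/2$. Otherwise normalize so that $\|u\|_1=1$. Since $\mathbf E\sum_{j\in G}|u_j|\le\sqrt p\le1/4$, with probability at least $1/2$ we have

$$a:=\sum_{j\notin G}|u_j|\ge\tfrac12.$$

Fix such a $G$, and a label $y$ with $yb\le0$. Then $y(u^Tx+b)\le u^Tz$. Given $h=1$, the stability of the Cauchy law shows that $u^Tz$ is distributed as

$$\sum_ju_j+a\eta\xi+\zeta,$$

where $\zeta$, the noise contributed by $G$, is symmetric and independent of $\xi$. This expression is negative if $\zeta\le0$ and $\xi<-2/\eta$. Hence

$$\mathrm{err}_{P_G}(f)\ge\frac\alpha4\cdot\frac{\arctan(\eta/2)}\pi\ge\frac{\alpha\eta}{32}>2\epsilon.$$

Lemma 12 now yields

$$N_{\rm lin}>n:=\left\lfloor\frac{c\ln(1/p)}{\gamma^2\epsilon\eta}\right\rfloor\quad\text{whenever}\quad p\le\frac1{16}\ \text{ and }\ pd\ge\frac{C\ln(n/\epsilon)}{\gamma^2\eta^2}.\tag{7}$$

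*Theorem 5.* Take $\eta=100\epsilon$ and $p=d^{-1/6}$. The required lower bound on $pd$ is at most $Cd^{2/3}\ln d$, whereas $pd=d^{5/6}$. Since $d\ge c_0^{-3}$ is large, (7) applies and gives the claim.

*Theorem 6.* Take $p=1/16$, so that $\ln(n/\epsilon)\le C\Lambda$, and let

$$\eta=\max\left\{100\epsilon,\ \frac{C'}\gamma\sqrt{\frac\Lambda d}\right\}$$

with $C'$ a large constant. If $\eta\le1$, then (7) gives $N_{\rm lin}\ge c\Lambda^{-1/2}N^*$. If $\eta>1$, then $\sqrt d/\gamma\le C'\sqrt\Lambda/\gamma^2$. In this case Lemmas 4 and 9 give

$$N_{\rm lin}\ge\frac c\epsilon\min\{d,\gamma^{-2}\}\ge c\Lambda^{-1/2}N^*.\qquad\square$$

## Appendix C. Proof of Theorem 7(a)

On rare patterns, the mean of every feature outside $G$ will be reversed. The reversal adds variance, which a nonlinear rule might detect. We show that heavy-tailed noise on ordinary patterns can imitate this variance in any $L$ projections at once.

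For $\rho>0$, let $V$ be the sum of the points of a Poisson process on $[\rho^2,\infty)$ with intensity $\rho^2v^{-2}\,dv$.

**Lemma 13** *Let $\{a_j\}$ be at most $d$ vectors in $\mathbb R^L$ with $\sum_ja_ja_j^T=I$. Let $K\ge\max\{1,\ln(Kd)\}$, $H=\rho^2K$, and $M=\sum_jV_ja_ja_j^T$, where the $V_j$ are independent copies of $V$. With probability at least $(60K)^{-L}$,*

$$M\succeq\frac H{2L^2}I\qquad\text{and}\qquad\det M\le(4H)^L.$$

**Proof.** Discard zero vectors, and note that $\|a_j\|\le1$ and $\sum_j\|a_j\|^2=L$. Assign to a point $v$ of the $j$th process the *size* $v\|a_j\|^2$ and the *direction* $a_j/\|a_j\|$. Call the point small, medium or large according as its size lies in $(0,H]$, $(H,2H]$ or $(2H,\infty)$. These three collections are independent.

For $b\ge\rho^2$, the $j$th process has on average $\rho^2\|a_j\|^2/b$ points of size above $b$. The total numbers of medium and of large points are therefore Poisson, each with mean $L/(2K)$. There are exactly $L$ medium points and no large ones with probability

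$$e^{-L/K}\frac{(L/(2K))^L}{L!}\ge(2eK)^{-L}.$$

By Jensen's inequality, the expected total size of the small points is

$$\rho^2\sum_j\|a_j\|^2\ln\frac K{\|a_j\|^2}\le\rho^2L\ln\frac{Kd}L\le HL.$$

With probability at least $1/2$, this total is at most $2HL$. When both events occur, $\mathrm{tr}\,M\le4HL$, and so $\det M\le(4H)^L$.

Given these events, the directions of the medium points are independent unit vectors. Each equals $a_j/\|a_j\|$ with probability $\|a_j\|^2/L$, and so has second moment matrix $I/L$. Let $\Theta$ be the matrix with these columns, so that $M\succeq H\Theta\Theta^T$. We bound $\Theta^{-1}$ by a volume sampling argument (compare Avron and Boutsidis, 2013).

The expected squared distance of a column from a fixed $i$-dimensional subspace is $(L-i)/L$. Consequently $\mathbf E(\det\Theta)^2=L!/L^L$, and the expected squared volume spanned by $L-1$ columns is $L!/L^{L-1}$. For invertible $\Theta$, the quantity $(\det\Theta)^2\|\Theta^{-1}\|_F^2$ is the sum of the $L$ squared volumes obtained by omitting one column. Hence

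$$\mathbf E\left[(\det\Theta)^2;\ \|\Theta^{-1}\|_F^2>2L^2\right]\le\frac{L}{2L^2}\cdot\frac{L!}{L^{L-1}}=\frac{L!}{2L^L}.$$

Since $(\det\Theta)^2\le1$, it follows that $\Theta$ is invertible with $\|\Theta^{-1}\|_F^2\le2L^2$ with probability at least $L!/(2L^L)\ge e^{-L}/2$. In that case $\Theta\Theta^T\succeq I/(2L^2)$. The product of the three probabilities is at least $\frac14(2e^2K)^{-L}\ge(60K)^{-L}$. □

**Parameters.** Let $\nu=1/(\gamma\epsilon)$. Appending zero features cannot decrease $N_L$, so assume $d=\lceil\nu^{25}\rceil$. With an absolute constant $c_2\le1$ chosen below, set

$$K=c_2\epsilon^{-2/(3L)},\quad\rho^2=\frac1{32\gamma^2\ln d},\quad k=\frac{\rho^2K}{L^2},\quad\alpha=100\epsilon,\quad p=\frac{\nu^5}d,\quad T=1+\nu^2.$$

We must prove $N_L\ge cK/(L^2\gamma^2\epsilon)$. If $K\le128L^2\ln d$, this follows from $N_{\rm all}\ge c\ln d/(\gamma^2\epsilon)$. Assume therefore that $K>128L^2\ln d$. Since also $K\le1/\epsilon$, we have

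$$K\ge\ln(Kd),\qquad L\le\sqrt\nu,\qquad k\ge\max\{4,\rho^2\},\qquad\epsilon/k\ge\nu^{-2}.$$

**The distributions.** Let $g$ be standard normal, let $\chi$ be Bernoulli with mean $1/k$, and let $g,\chi,V$ be independent.

- $Q_0$ is the law of $1+\sqrt Vg$. To obtain $Q_0'$, condition on the event that no Poisson point exceeds $\nu^4$ and $|\sqrt Vg|\le\nu^2$.
- $Q_1$ is the law of $1+\rho g-2k\chi$. It has mean $-1$ and variance at most $5k$. To obtain $Q_1'$, condition on $\chi=0$ and $|\rho g|\le\nu^2$.

A Poisson point exceeds $\nu^4$ with probability at most $\rho^2/\nu^4\le\nu^{-2}$. Given that none does, the mean of $V$ is

$$\rho^2\ln(\nu^4/\rho^2)\le\rho^2\ln d=\frac1{32\gamma^2}.$$

By Chebyshev's inequality, (A1) holds with $q_0=2\nu^{-2}$ and $q_1=1/k+\nu^{-2}$. Both conditioned laws are symmetric about 1, with variance at most $1/(16\gamma^2)$, so (A2) holds.

We have $\bar q\le C\epsilon/k$, $\ln(1/p)\ge\frac12\ln d$, and $\gamma^2T^2+\gamma^{-2}\le C\nu^4$. Since $pd=\nu^5$, condition (4) holds for

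$$n=\left\lfloor\frac{cK}{L^2\gamma^2\epsilon}\right\rfloor\le\nu^2.$$

It remains to verify (5).

**The contribution of $G$.** Fix $f=\psi(Ux)$. By enlarging the row space if necessary and changing its basis, we may assume that $U$ has $L$ orthonormal rows. Denote its columns by $a_j$. By Markov's inequality, with probability at least $1/2$,

$$\sum_{j\in G}\|a_j\|^2\le2L\sqrt p\le2\nu^{-19/2}.$$

Fix a set $G$ with this property and with $|G|\le2\nu^5$. It suffices to show that $\mathrm{err}_{P_G}(f)>2\epsilon$.

The matrix $S=\sum_{j\notin G}a_ja_j^T$ satisfies $S\succeq I/2$. Replace $U$ by $S^{-1/2}U$, adjusting $\psi$ accordingly. Now $\sum_{j\notin G}a_ja_j^T=I$, and the vector $\delta=\sum_{j\in G}a_jx_j$ always satisfies

$$\|\delta\|^2\le T^2|G|\cdot4\nu^{-19/2}\le32\nu^{-1/2}\le1.$$

**Overlap of the classes.** Let $\mu=\sum_{j\notin G}a_j$. Let $F_+$ be the law of $Ux+\mu$ given $(y,h)=(1,1)$, and $F_-$ its law given $(y,h)=(-1,0)$. Let $\mathcal B$ be the ball of radius $4\sqrt{kL}$ about the origin.

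Under $F_+$, the vector equals $\delta+\sum_{j\notin G}a_j(z_j+1)$. The sum has expected squared norm at most $5kL$, and $\sqrt{10kL}+1\le4\sqrt{kL}$. Hence $F_+(\mathcal B)\ge1/2$. The sum also contains an independent $\mathcal N(0,\rho^2I)$ term, so $F_+$ has density at most $(2\pi\rho^2)^{-L/2}$.

Under $F_-$, given $\delta$ and $(V_j)_{j\notin G}$, the vector has law $\mathcal N(\delta,M)$, with $M$ as in Lemma 13. On the event of that lemma, $M\succeq(k/2)I$. Every point of $\mathcal B$ is within $5\sqrt{kL}$ of $\delta$, so the conditional density on $\mathcal B$ is at least $(8\pi\rho^2K)^{-L/2}e^{-25L}$. Thus, for every measurable $E\subseteq\mathcal B$,

$$F_-(E)\ge(60K)^{-L}(4K)^{-L/2}e^{-25L}F_+(E)=\left(\frac{c_3}K\right)^{3L/2}F_+(E),$$

where $c_3=(120e^{25})^{-2/3}$. Choosing $c_2=c_3/200$ gives $F_-(E)\ge200\epsilon F_+(E)$.

Let $E=\{v\in\mathcal B:\psi(v-\mu)=1\}$. Since $\alpha=100\epsilon\le1/2$,

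$$\mathrm{err}_{P_G}(f)\ge\frac{1-\alpha}2F_-(E)+\frac\alpha2F_+(\mathcal B\setminus E)\ge50\epsilon F_+(\mathcal B)\ge25\epsilon.$$

This proves (5), and Lemma 12 completes the proof. □

## Appendix D. Proof of Theorem 7(b)

We use the notation of Section 4.4. For $L\ge125$, we have $\theta\le1/5$ and $4s\le L$, hence $m>2s$. Take the constant in $K$ large enough that $\omega\le1/8$ and $\beta_0:=2^m/K'\le1/8$.

Consider three random sets of pairs $(x,y)$:

- $B_1$, where agreement holds and the vote of the $Z_l$ is wrong;
- $B_2$, where agreement fails;
- $B_3$, where the vote of the $Y_l$ is wrong.

Given the training set, let $\beta_i(x,y)$ be the probability that $(x,y)\in B_i$. Since $B_2$ and $B_3$ are independent, the expected error of the classifier is $\mathbf E_P[\beta_1+\beta_2\beta_3]$.

**Training patterns.** Fix a training pair and let $\mu=u^Tx$, so that $y\mu\ge1$. Each $Z_l=Z_l(x)$ has mean $\mu$ and variance at most $1/K$. If agreement fails, more than $s$ of the $Z_l$ differ from $\mu$ by more than $\omega$. Chebyshev's inequality and $2\theta s^2\ge2L$ give

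$$\beta_2\le2^mK^{-2\theta s}=\beta_0,\qquad\beta_3\le(4/K')^s\le4^sK^{-2L}.$$

To bound $\beta_1$, we claim that for every $\zeta$ with $y\zeta\le0$,

$$\mathbf P(|Z_l-\zeta|\le2\omega)\le80\,\omega/K.\tag{8}$$

The event in (8) implies $|Z_l-\mu|\ge3/4$. There are two cases.

1. If $|Z_l'-Z_l''|\le1/4$, then both samples must differ from $\mu$ by at least $1/2$. This has probability at most $16/K^2\le16\omega/K$.
2. Otherwise, at least one sample must differ from $\mu$ by $3/4$ or more, which has probability at most $4/K$. Given the two samples, $Z_l$ is uniform on an interval of length greater than $1/4$. It lies within $2\omega$ of $\zeta$ with conditional probability at most $16\omega$.

Adding the two cases proves (8).

If the vote is wrong, at least $m/2>s$ indices satisfy $yZ_l\le0$, so one of them belongs to the agreeing set. Sum over this set and this index, condition on the value at that index, and apply (8) to the other $m-s-1=L-3s$ members. This gives

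$$\beta_1\le m2^m(80\omega/K)^{L-3s}\le m2^m80^LK^{-\kappa_L}.$$

Since $\kappa_L\le2L$, a sufficiently large constant in $K$ ensures $\beta_1,\beta_3\le\epsilon/10^4$ at every training pair.

**New patterns.** We apply Lemma 3 to at most $3+\log_2n$ families, each specified independently of the data. For the value of $n$ chosen below, all its conclusions hold with probability at least $0.995$. Assume that they do.

Let $k=\lceil K/\gamma^2\rceil$ and $\Delta=C_Lk\ln(nd)/n$. The sets $B_1$ and $B_2$ are described by at most $m^2+m$ tests with at most $4k$ features each. The set $B_3$ is described by $2s-1$ tests with at most $\lceil K'/\gamma^2\rceil$ features each. Averaging Lemma 3 over the random forms gives

$$\mathbf E_P\beta_1\le\frac{2\epsilon}{10^4}+\Delta,\qquad\mathbf E_P\beta_3\le\frac{2\epsilon}{10^4}+\frac{C_LK'\ln(nd)}{\gamma^2n}.\tag{9}$$

The factor $K'$ in (9) is large. It is cancelled by showing that $\beta_2$ is rarely much larger than $\beta_0$, for which we adapt the sampling argument of Schapire et al. (1998).

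Consider the levels $\lambda\in\{1,\frac12,\frac14,\dots\}$ with $\lambda\ge\max\{4\beta_0,1/n\}$. For one such level, take $r=\lceil12\ln(4n)/\lambda\rceil$ independent copies of $B_2$, and let $B$ be the set of pairs which lie in at least $r\lambda/2$ of them.

By Chernoff's bounds, a given training pair lies in $B$ with probability at most $e^{-r\lambda/12}\le1/(4n)$. A given pair with $\beta_2\ge\lambda$ lies outside $B$ with probability at most $e^{-r\lambda/8}\le1/4$. Therefore

$$\tfrac12P(\beta_2\ge\lambda)\le\mathbf E\left[P(B);\ \hat P_n(B)=0\right]\le r\Delta,$$

where the last step is Lemma 3 for the family of possible sets $B$.

The smallest level $\lambda_0$ is at most $8\beta_0+2/n$. Summing over the levels gives

$$\mathbf E_P[\beta_2;\ \beta_2\ge\lambda_0]\le\sum_\lambda2\lambda P(\beta_2\ge\lambda)\le C\Delta\ln^2n.$$

Combining this with (9), $8\beta_0\le1$ and $\beta_0K'=2^m$, we obtain

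$$\begin{aligned}\mathbf E_P[\beta_1+\beta_2\beta_3]&\le\mathbf E_P\beta_1+8\beta_0\,\mathbf E_P\beta_3+\frac2n+C\Delta\ln^2n\\&\le\frac{4\epsilon}{10^4}+\frac{C_Lk\ln^3(nd)}n.\end{aligned}$$

For $n=\lceil C_L'k\Lambda^3/\epsilon\rceil$, with $C_L'$ sufficiently large, this is at most $\epsilon/200$. By Markov's inequality, the total failure probability is at most $0.01$. Since $k\le C_L\gamma^{-2}\epsilon^{-1/\kappa_L}$, the theorem follows. □
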